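# Probabilistic Set Covering from Low-Order Marginals of a Bernoulli Mixture

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the selection of columns to cover a single item when the coverage indicators follow an unknown mixture of at most $L$ product distributions and only their marginals of order at most $t$ are known. For $t\le L-2$, such data may fail to distinguish a nearly certain cover from a nearly useless one. We prove that they nevertheless support decisions whose quality does not depend on the number of columns or on the side constraints. For every $t\ge2$, the best approximation ratio attainable by a randomized rule, given exact marginals and unlimited computation, is $\Theta(1+L/t)$. For pairwise marginals and a budget $B$, we also give a deterministic polynomial-time algorithm that tolerates inverse-polynomial errors in the data. For fixed $\eta>0$, it spends at most $(1+\eta)LB$ plus the cost of $O(L^2+L\log(1/\delta))$ columns. Its failure probability exceeds by at most $2\delta$ the best that a cover of cost $B$ can guarantee after losing $L$ columns. Under a checkable rank condition, no columns need be lost. The factor $L$ cannot be reduced below $L-1$.

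**Keywords:** Bernoulli mixture, chance constraint, identifiability, price of correlation, set covering.

## 1 Introduction

Our subject is the single-item probabilistic covering problem

$$\max_{S\in\mathcal S}\ F(S):=\mathbb P\Big[\sum_{j\in S}\tilde a_j\ge1\Big].\tag{1}$$

Here $N=\{1,\dots,n\}$ is a set of columns, the Bernoulli variable $\tilde a_j$ equals one if column $j$ covers the item, and $\mathcal S$ is a nonempty family of feasible subsets of $N$. The main example is a budget constraint $\sum_{j\in S}c_j\le B$. The chance-constrained version asks for the smallest budget at which $F(S)\ge1-\epsilon$ is achievable.

Suppose, for instance, that the columns are sensors watching a target. Given the state of the environment, the sensors act independently. The state is not observed, so their detections are correlated. If there are $L$ states, with probabilities $\pi_\ell$ and detection probabilities $p_{j\ell}$, then $\tilde a$ follows a *Bernoulli mixture*, and

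$$p_A:=\mathbb P[\tilde a_j=1\ \ \forall j\in A]=\sum_{\ell=1}^L\pi_\ell\prod_{j\in A}p_{j\ell}.\tag{2}$$

A planner who can test at most $t$ sensors together learns the numbers $p_A$ with $|A|\le t$, which we call the *marginals of order $t$*. The parameters $\pi_\ell$ and $p_{j\ell}$ remain unknown.

Ahmed and Papageorgiou [3] asked how much pairwise marginals are worth in this setting. They drew mixtures with five states, maximized the lower bound of Kuai et al. [14] on $F$ under a budget, and compared the result with the true optimum. Their evidence was computational. We determine, up to a constant factor, how well any rule can do in this comparison, for every $L$ and every order $t$. The question is related to the price of correlation of Agrawal et al. [2], but our benchmark knows the true distribution.

For arbitrary distributions, the known guarantees deteriorate with the size $k$ of the cover. Linial and Nisan [15] showed that marginals of order $t$ determine the probability of a union of $k$ events to within a factor $\Theta(1+k/t^2)$. Downie et al. [9] proved a loss of order $k/t$ for maximizing submodular functions from their values on sets of size at most $t$. Gao and Gao [10] showed that comparing two selections can require $2^{\Omega(\sqrt k)}$ intersection queries, even when all pairwise marginals are known. Computing the best bounds on a union from given intersection probabilities is also NP-hard [12].

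For mixtures, the literature concentrates on recovering the distribution. Marginals of order $2L$ determine it [7]. Lower orders suffice under independence conditions on the states; see Kruskal [13], Lovitz and Petrov [16], and Vandermeulen and Saitenmacher [18]. Diakonikolas and Kane [8] use low-degree moments to confine the states to a set that has a small net. We are not aware of an earlier guarantee for (1) that is independent of $k$ and holds for every mixture when the data do not identify it.

To state our results, let $\mathcal D$ be the family of all mixtures with at most $L$ states that have the given marginals of order $t$. Let $\rho(L,t)$ be the infimum of the numbers $\rho\ge1$ with the following property: for every $n$, every $\mathcal S$ and every nonempty $\mathcal D$, some probability distribution $\sigma$ on $\mathcal S$ satisfies

$$\mathbb E_{S\sim\sigma}F_\mu(S)\ \ge\ \frac1\rho\max_{S\in\mathcal S}F_\mu(S)\qquad\forall\,\mu\in\mathcal D.$$

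Our contributions are the following.

1. We prove that for all $L\ge1$ and $t\ge2$,
$$\max\Big\{1,\Big\lfloor\frac{L-1}{\lceil t/2\rceil}\Big\rfloor\Big\}\ \le\ \rho(L,t)\ \le\ 20+200\,\frac Lt,$$
whereas $\rho(2,1)=\infty$ (Theorems 1 and 3). The upper bound uses exact marginals and is not accompanied by an efficient algorithm. We have not optimized its constants.

2. We show that extra cost can replace the loss in coverage. With probability at least $1/2$, a suitable random union of $O(1+L/t)$ feasible selections is as reliable, up to an additive $\delta$, as any feasible selection that has suffered the worst loss of $O(L^2+Lt+L\log(1/\delta))$ columns (Theorem 1).

3. For $t=2$ and a budget constraint, we give a deterministic polynomial-time algorithm with a guarantee of this kind (Theorem 2). Up to an additive cost independent of $n$ and $B$, it multiplies the budget by at most $(1+\eta)L$, against a lower bound of $L-1$. The competitor loses at most $L$ columns, and none if a computed rank equals $L$. In contrast, the correlation-free and correlation-certain models of [3] have unbounded approximation ratio already for $L=3$.

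These guarantees are relative to the best competitor. They do not certify the reliability actually achieved, and Theorem 3 shows that the data cannot in general do so.

Section 2 shows that mixtures with common marginals agree outside a subspace of dimension $O(L/t)$, once some columns are set aside. Section 3 turns this into a selection rule. Section 4 presents the algorithm, and Section 5 contains the lower bounds and examples.

**Assumptions and Notation.** The bound $L$ is known. We identify a mixture with a probability measure $\mu$ on $[0,1]^N$ having at most $L$ atoms, called *states*. For a state $\theta$, put $\theta(S)=\sum_{j\in S}\theta_j$ and $q_\theta(S)=\prod_{j\in S}(1-\theta_j)$. Then

$$q_\theta(S)\le e^{-\theta(S)},\qquad 1-q_\theta(S)\le\min\{1,\theta(S)\}.$$

The failure probability is $Q_\mu(S)=\int q_\theta(S)\,d\mu$. The coverage probability $F_\mu=1-Q_\mu$ is nondecreasing and subadditive. The failure probability after the worst loss of $h$ columns is

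$$Q^h_\mu(S)=\max_{|E|\le h}Q_\mu(S\setminus E).$$

A *$\kappa$-spanner* of a finite family of vectors is a linearly independent subfamily that represents every member with coefficients in $[-\kappa,\kappa]$. These are the barycentric spanners of Awerbuch and Kleinberg [4]. By Cramer's rule, a basis of maximum volume is a $1$-spanner. For rational vectors, successive exchanges produce a $(1+\eta)$-spanner in time polynomial in the input size and $1/\eta$.

## 2 Mixtures with Common Marginals

The marginals (2) are the multilinear moments of $\mu$. Moments with repeated indices, such as $\int\theta_j^2\,d\mu$, are not observed. We first show that these agree too, apart from a bounded number of columns.

**Proposition 1** *Let $\mu_1,\dots,\mu_K\in\mathcal D$. There is a set $E\subseteq N$ with $|E|\le tKL$ such that every polynomial of degree at most $t$ in $(\theta_j)_{j\notin E}$ has the same integral under all the $\mu_b$.*

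**Proof:** Regard each coordinate $\theta_j$ as a function on the union $\Omega$ of the supports, so that $|\Omega|\le KL$. For $i=1,\dots,t$, let $I_i$ index a maximal linearly independent family among the coordinates outside $I_1\cup\dots\cup I_{i-1}$. Put $E=I_1\cup\dots\cup I_t$.

Every coordinate outside $E$ lies in the span of each of these $t$ families. Consider a monomial of degree at most $t$ in such coordinates, and expand its $i$th factor in the family $I_i$. Since the sets $I_i$ are disjoint, the monomial agrees on $\Omega$ with a multilinear polynomial of degree at most $t$. The integral of that polynomial is fixed by the marginals. □

For the rest of Sections 2 and 3, assume $t\ge2$ and put

$$D:=\Big\lfloor\frac{L}{\lfloor(t+2)/4\rfloor}\Big\rfloor\ \le\ \frac{5L}{t}.$$

**Proposition 2** *Let $\bar\mu_1,\dots,\bar\mu_K$ be finitely supported probability measures on a Euclidean space, with equal moments of all degrees up to $t$. Suppose that $\bar\mu_1$ has at most $L$ atoms. Then there are nonnegative measures $\nu,\nu_1,\dots,\nu_K$ and a linear subspace $W$ with $\dim W\le D$ such that, for every $b$,*

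$$\bar\mu_b=\nu+\nu_b\quad\text{and}\quad\operatorname{supp}\nu_b\subseteq W.$$

**Proof:** Let $\nu$ be the restriction of $\bar\mu_1$ to the points at which all $K$ measures have equal mass. The measures $\nu_b=\bar\mu_b-\nu$ are nonnegative and have equal moments up to degree $t$. Let $\Gamma=\operatorname{supp}\nu_1$ and $W=\operatorname{span}\Gamma$. If a linear form vanishes on $W$, then its square has integral zero under $\nu_1$, and hence under every $\nu_b$. Thus every $\nu_b$ is supported on $W$.

To bound the dimension we use the following claim, proved in Appendix A.

**Claim 1** *Let $\Gamma$ be a finite set of points and $s\ge0$ an integer. If $\dim\operatorname{span}\Gamma>|\Gamma|/(s+1)$, then some polynomial $f$ of degree at most $2s$ equals one at a point $a\in\Gamma$ and vanishes on $\Gamma\setminus\{a\}$.*

Take $s=\lfloor(t-2)/4\rfloor$ and suppose that $\dim W>D$. Then the claim applies. The nonnegative polynomial $f(\theta)^2\|\theta-a\|^2$ has degree at most $4s+2\le t$ and vanishes on $\Gamma$. It therefore vanishes on the support of every $\nu_b$. On each of these supports, $f$ is consequently the indicator of $a$, and

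$$\nu_b(\{a\})=\int f\,d\nu_b=\int f\,d\nu_1=\nu_1(\{a\})\qquad\forall\,b.$$

So all $K$ measures have equal mass at $a$, which contradicts $a\in\Gamma$. □

**Remark.** The bound, about $4L/t$ for large $t$, is essentially exact. Splitting a divided difference on $t+2$ collinear points by sign gives two measures with disjoint supports and equal moments up to degree $t$. One of them has $\lfloor t/2\rfloor+1$ atoms. Place copies on lines that miss the origin and span independent planes. This forces $\dim W\ge2\lfloor L/(\lfloor t/2\rfloor+1)\rfloor$.

Products of linear forms and positivity are standard tools for identifiability [18], and Proposition 2 is close in spirit to the splitting theorem of [16]. What we need from it is that one subspace serves any number of measures.

## 3 Selection from Marginals of Order $t$

Imagine $K$ planners, each of whom believes in a different member of $\mathcal D$ and makes a selection. We show that all but $O(1+L/t)$ of them would be well served by the union of the other selections.

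**Proposition 3** *Let $\mu_1,\dots,\mu_K\in\mathcal D$ and $S_1,\dots,S_K\subseteq N$, and let $E$ be as in Proposition 1. Put*

$$U_b=\bigcup_{a\ne b}S_a,\qquad P_b=S_b\setminus(U_b\cup E).$$

*For all but at most $2D+1$ indices $b$, both of the following hold:*

*(i) $F_{\mu_b}(P_b)\le1.2\,F_{\mu_b}(U_b)$.*

*(ii) For every integer $m\ge1$, we have $Q_{\mu_b}(U_b)\le Q^{\,tKL+Lm}_{\mu_b}(S_b)+e^{-m}$.*

**Proof:** Project the measures onto the coordinates outside $E$, and write the projections as $\nu+\nu_b$ using Proposition 2. Choose $a^*$ to minimize $\int q_\theta(S_a\setminus E)\,d\nu$. For $b\ne a^*$ we have $S_{a^*}\subseteq U_b$, so

$$\int q_\theta(U_b\setminus E)\,d\nu\le\int q_\theta(S_b\setminus E)\,d\nu.\tag{3}$$

Next consider the $K$ linear functionals $\theta\mapsto\theta(P_a)$ on $W$. Let $A_1$ index a $1$-spanner of this family, and let $A_2$ index a $1$-spanner of the members outside $A_1$. Each has at most $D$ elements. Fix $b\notin A_1\cup A_2\cup\{a^*\}$.

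Every $\theta\in\operatorname{supp}\nu_b$ is a nonnegative vector in $W$. Hence $\theta(P_b)\le\sum_{a\in A_i}\theta(P_a)$ for $i=1,2$. The sets $P_a$ with $a\ne b$ are disjoint subsets of $U_b\setminus(S_b\cup E)$, and therefore

$$q_\theta\big(U_b\setminus(S_b\cup E)\big)\le e^{-2\theta(P_b)}\qquad\forall\,\theta\in\operatorname{supp}\nu_b.\tag{4}$$

For (i), concavity gives $1-e^{-2u}\ge(1-e^{-2})\min\{1,u\}$ for $u\ge0$. Since $(1-e^{-2})^{-1}<1.2$, inequality (4) yields

$$1-q_\theta(P_b)\le1.2\,\big(1-q_\theta(U_b\setminus E)\big)$$

on the support of $\nu_b$. By (3), the same inequality holds after integration against $\nu$. Adding the two integrals proves (i).

For (ii), call a column $j\in P_b$ *strong* for $\theta$ if $\theta_j>1/2$. If an atom $\theta$ of $\nu_b$ has at least $m$ strong columns, then (4) gives $q_\theta(U_b\setminus E)\le e^{-m}$. Let $E'\subseteq P_b$ consist of the strong columns of all the other atoms of $\nu_b$, so that $|E'|\le Lm$. For these other atoms, the inequality $1-u\ge e^{-2u}$ on $[0,1/2]$ gives $q_\theta(P_b\setminus E')\ge e^{-2\theta(P_b)}$. By (4),

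$$q_\theta(U_b\setminus E)\le q_\theta\big((S_b\cap U_b)\setminus E\big)\,q_\theta(P_b\setminus E')=q_\theta\big(S_b\setminus(E\cup E')\big).$$

Integrating against $\nu_b$ and adding (3) gives $Q_{\mu_b}(U_b)\le Q_{\mu_b}(S_b\setminus(E\cup E'))+e^{-m}$. □

The columns in $E$ escape this argument. On average, however, only $tL$ of them belong to one given planner alone. They can be handled in blocks of $t^2$ by the following case of the theorem of Linial and Nisan [15], at a loss that is again of order $L/t$. We include their argument.

**Lemma 1** [15] *If $\mu,\mu'\in\mathcal D$ and $|A|\le t^2$, then $F_\mu(A)\le2F_{\mu'}(A)$.*

**Proof:** Let $m=t^2$, let $T_t$ be the Chebyshev polynomial of degree $t$, and put

$$f(x)=1-T_t\Big(\frac{m+1-2x}{m-1}\Big)\Big/\,T_t\Big(\frac{m+1}{m-1}\Big).$$

Since $T_t$ is convex on $[1,\infty)$, with $T_t(1)=1$ and $T_t'(1)=t^2$, the denominator exceeds $3$. Thus $f(0)=0$ and $2/3\le f\le4/3$ on $[1,m]$. The expectation of $f(\sum_{j\in A}\tilde a_j)$ is fixed by the marginals. It is at least $\frac23F_\mu(A)$ and at most $\frac43F_{\mu'}(A)$. □

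The final step combines the minimax theorem with sampling from a prior, a device from bandit analysis [5, 17]. The leave-one-out count resembles the one used in scenario optimization [6].

**Theorem 1** *Let $L\ge1$ and $t\ge2$.*

*(a) $\rho(L,t)\le20+200L/t$.*

*(b) Let $\delta\in(0,1)$ and $h=(4D+2)tL+L\lceil\ln(1/\delta)\rceil$. For every $\mathcal S$ and $\mathcal D$, there is a random union $U$ of at most $4D+1$ members of $\mathcal S$ such that*

$$\mathbb P\Big[Q_\mu(U)\le\min_{S\in\mathcal S}Q^h_\mu(S)+\delta\Big]\ge\frac12\qquad\forall\,\mu\in\mathcal D.$$

**Proof:** In both parts the planner has finitely many pure strategies. It suffices to attain the required expected payoff against every finitely supported prior on $\mathcal D$. Indeed, the minimax theorem then supplies a mixed strategy for every finite subset of $\mathcal D$, and compactness of the simplex supplies one for all of $\mathcal D$. Fix such a prior, and draw $\mu_1,\dots,\mu_K$ independently from it.

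(a) Write $\mathrm{OPT}_\mu=\max_{S\in\mathcal S}F_\mu(S)$. If this is zero for one $\mu\in\mathcal D$, the first-order marginals make it zero for all, so we may assume it is positive. Let

$$V=\max_{S\in\mathcal S}\mathbb E_\mu\big[F_\mu(S)/\mathrm{OPT}_\mu\big].$$

We must show that $1/V\le20+200L/t$.

Among the sets of at most $t^2$ columns contained in a member of $\mathcal S$, choose $A_0$ to maximize $\inf_{\mu\in\mathcal D}F_\mu(A_0)$. Let $S_0\in\mathcal S$ contain $A_0$. By Lemma 1 and subadditivity, every subset $A$ of a feasible set satisfies

$$F_\mu(A)\le2\big(1+|A|/t^2\big)F_\mu(S_0)\qquad\forall\,\mu\in\mathcal D.\tag{5}$$

Take $K=8D+4$. Let $S_b$ be optimal for $\mu_b$, with ties broken by a fixed rule, and apply Proposition 3. At most $K/4$ indices fail its conclusions. The sets $(S_b\setminus U_b)\cap E$ are disjoint, so at most $K/4$ of them have more than $4tL$ elements.

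At least $K/2$ indices remain. For each of them, split $S_b$ into $S_b\cap U_b$, $P_b$ and $(S_b\setminus U_b)\cap E$. Proposition 3(i) and (5) give

$$\mathrm{OPT}_{\mu_b}\le2.2\sum_{a\ne b}F_{\mu_b}(S_a)+\Big(2+\frac{8L}t\Big)F_{\mu_b}(S_0).$$

Divide the right-hand side by $\mathrm{OPT}_{\mu_b}$ and average over all $K$ indices. The result is at least $1/2$. Since $S_a$ is independent of $\mu_b$ for $a\ne b$, taking expectations gives

$$\frac12\le\Big(2.2(K-1)+2+\frac{8L}t\Big)V.$$

With $D\le5L/t$, we obtain $1/V\le17.2+192L/t$.

(b) Take $K=4D+2$, and let $S_b$ minimize $Q^h_{\mu_b}$ over $\mathcal S$, again with fixed tie-breaking. By Proposition 3(ii) with $m=\lceil\ln(1/\delta)\rceil$, at least half of the indices satisfy $Q_{\mu_b}(U_b)\le Q^h_{\mu_b}(S_b)+\delta$. Hence some fixed index $b$ does so with probability at least $1/2$. As $U_b$ is independent of $\mu_b$, some realization of $U_b$ succeeds with prior probability at least $1/2$. □

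## 4 A Polynomial-Time Algorithm for Pairwise Marginals

In this section the feasible sets are those with $c(S):=\sum_{j\in S}c_j\le B$, where all $c_j>0$. Put $\bar c=\max_jc_j$. All input data are rational. We are given estimates $\hat p_{ij}\in[0,1]$ and a number $\xi\in(0,1)$ such that $|\hat p_{ij}-p_{\{i,j\}}|\le\xi$ for all $i\ne j$.

The first step assigns to each column a short vector, its *signature*. In every state, the detection probabilities are nearly a linear function of the signatures, except on at most $L$ unknown columns.

**Proposition 4** *In polynomial time one can compute an integer $r\le L$, a set $R\subseteq N$ with $|N\setminus R|=2r$, and signatures $\alpha_j\in\mathbb Q^r$ for $j\in R$, with the following property. For the true mixture $\mu$ there is a set $E\subseteq R$ with $|E|\le L$, and for each state $\theta$ there is a linear functional $y_\theta$ on $\mathbb R^r$, such that*

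$$\Delta(\theta):=\sum_{j\in R\setminus E}|\theta_j-y_\theta(\alpha_j)|\quad\text{satisfies}\quad\int\Delta\,d\mu\le4n^2L^{3/2}\sqrt\xi.$$

*If $r=L$, then $E$ can be taken to be empty.*

**Proof:** See Appendix B. □

The algorithm never estimates a coverage probability. It spends at equal rates on a spanner of the signatures per unit cost, and renews the spanner whenever a column is paid for. This is a cost-weighted form of the peeling used for robust coresets in [1].

---

**Algorithm 1** `SpannerCover`$(B,\eta,\Lambda)$, where $\eta\in(0,1]$ and $\Lambda\ge1$

1. Compute $r$, $R$ and the signatures. Set $X=\emptyset$, $x_j=0$ for $j\in R$, and $T=(1+\eta)\big(B+(\Lambda+2L)\bar c\big)$. Start a clock at zero.
2. While the clock is below $T$ and some column of $R\setminus X$ has a nonzero signature:
   - Let $C$ index a $(1+\eta)$-spanner of $(\alpha_j/c_j)_{j\in R\setminus X}$.
   - Run the clock, raising each $x_j$ with $j\in C$ at rate $1/c_j$, until one of them reaches $1$ or the clock reaches $T$.
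   - Add to $X$ all columns with $x_j=1$.
3. Let $x'$ be an optimal vertex of
$$\min\Big\{\sum_{j\in R}c_jx'_j:\ \sum_{j\in R}x'_j\alpha_j=\sum_{j\in R}x_j\alpha_j,\ \ x'\in[0,1]^R,\ \ x'_j=1\ \ \forall j\in X\Big\}.$$
4. Return $S=(N\setminus R)\cup\{j\in R:x'_j>0\}$.

---

Every pass through Step 2, except possibly the last, enlarges $X$. All times and payments $c_jx_j$ are integer combinations of $T$ and the costs. The running time is therefore polynomial in the input size and $1/\eta$.

**Proposition 5** *The output of Algorithm 1 satisfies*

$$c(S)\le(1+\eta)\,r\,\big(B+(\Lambda+2L+3)\bar c\big).\tag{6}$$

*Moreover, for every $S^*$ with $c(S^*)\le B$ and every state $\theta$,*

$$q_\theta(S)\le\max\{e^{-\Lambda},\,q_\theta(S^*\setminus E)\}+4\Delta(\theta).\tag{7}$$

**Proof:** Step 2 spends at most $rT$, and Step 3 does not increase this amount. The vertex $x'$ has at most $r$ fractional coordinates, and $|N\setminus R|=2r$. Hence $c(S)\le rT+3r\bar c$, which implies (6).

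Fix $S^*$ and $\theta$, and abbreviate $y_j=y_\theta(\alpha_j)$ and $\Delta=\Delta(\theta)$. With $X$ and $x$ at their final values, put

$$H=R\setminus\big(E\cup(S^*\cap X)\big),\qquad c^*=c(S^*\setminus X),\qquad z=\max_{j\in R\setminus X}|y_j|/c_j,$$

where $z=0$ if $X=R$. We first show that

$$\sum_{j\in H}x_j|y_j|\ \ge\ z\big(c^*+(\Lambda+L)\bar c\big).\tag{8}$$

This is trivial if $z=0$. Otherwise the clock ran until $T$. The column attaining $z$ was available throughout, so $z\le(1+\eta)\sum_{j\in C}|y_j|/c_j$ at every moment. Each column $j$ belongs to $C$ for a total time of at most $c_j$. Thus $C\subseteq H$ for a total time of at least

$$T-c(S^*\cap X)-L\bar c\ \ge\ (1+\eta)\big(c^*+(\Lambda+L)\bar c\big).$$

Integrating over these moments proves (8).

By linearity, $\sum_Rx'_jy_j=\sum_Rx_jy_j$. Outside $H$, the vectors $x$ and $x'$ differ only on $E\setminus X$, where $|y_j|\le z\bar c$. On $H$, the negative part of $y_j$ is at most $|\theta_j-y_j|$. Setting $w=z(c^*+\Lambda\bar c)$, we obtain from (8) that

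$$\theta(S\cap H)\ \ge\ \sum_Hx'_jy_j-\Delta\ \ge\ \sum_Hx_jy_j-Lz\bar c-\Delta\ \ge\ w-3\Delta.$$

The function $u\mapsto\min\{1,e^{-u}\}$ is $1$-Lipschitz, so

$$q_\theta(S\cap H)\le e^{-w}+3\Delta.\tag{9}$$

If $w\ge\Lambda$, this proves (7). Suppose that $w<\Lambda$, and let $Y=(S^*\cap R)\setminus(X\cup E)$. We claim that

$$e^{-w}\le q_\theta(Y)+\Delta.\tag{10}$$

We may assume $Y\ne\emptyset$, so that $c^*>0$. For $j\in Y$, the inequality $w<\Lambda$ gives $1-c_jz>c^*/(c^*+\Lambda\bar c)$. Hence

$$-\sum_{j\in Y}\ln(1-c_jz)\le\sum_{j\in Y}\frac{c_jz}{1-c_jz}\le w.$$

Also $\theta_j\le c_jz+|\theta_j-y_j|$ for $j\in Y$, so $\prod_{j\in Y}(1-c_jz)\le q_\theta(Y)+\Delta$. This proves (10).

Finally, let $Z=S^*\cap(X\cup(N\setminus R))$. The sets $Z$ and $S\cap H$ are disjoint subsets of $S$. The sets $Z$ and $Y$ are disjoint, and their union contains $S^*\setminus E$. By (9) and (10),

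$$q_\theta(S)\le q_\theta(Z)\big(q_\theta(Y)+4\Delta\big)\le q_\theta(S^*\setminus E)+4\Delta.\qquad\square$$

**Theorem 2** *Let $\mu$ have at most $L$ states, and let $\delta\in(0,1)$ and $\eta\in(0,1]$. Suppose that the pairwise marginals are given to within $\xi\le\delta^2/(256n^4L^3)$. With $\Lambda=\lceil\ln(1/\delta)\rceil$, Algorithm 1 returns a set $S$ satisfying (6), where $r\le L$, and*

$$Q_\mu(S)\le\min_{c(S^*)\le B}Q^L_\mu(S^*)+2\delta.$$

*If the computed value $r$ equals $L$, then $Q^L_\mu$ may be replaced by $Q_\mu$.*

**Proof:** Integrate (7). We have $e^{-\Lambda}\le\delta$, and Proposition 4 gives $4\int\Delta\,d\mu\le\delta$. □

In particular, suppose that $r=L$ and that some cover of cost $B$ satisfies the chance constraint at level $\epsilon$. Then $S$ satisfies it at level $\epsilon+2\delta$.

**Remark.** If $n\ge2L$, then for almost every mixture with $L$ states we have $r=L$ once $\xi$ is sufficiently small, depending on the mixture. This is verified in Appendix B.

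**Corollary 1** *Given exact marginals of order two of a mixture with at most $L$ states, problem (1) with a budget constraint has a randomized polynomial-time $O(L)$-approximation that respects the budget.*

**Proof:** Discard the columns costing more than $B$. Let $p^*$ be the largest remaining first-order marginal, which we may assume is positive. Run Algorithm 1 on the columns of cost at most $B/L$, with $\eta=\Lambda=1$ and $16n^2L^{3/2}\sqrt\xi\le p^*$. By (6), $c(S)\le(6L+8)B$, so $S$ splits greedily into $O(L)$ feasible sets.

An optimal solution has at most $2L$ columns that cost more than $B/L$ or belong to $E$. Since $1-e^{-1}>1/2$, inequality (7) gives $\mathrm{OPT}_\mu\le2Lp^*+2(F_\mu(S)+p^*)$. Return the best single column with probability $1/2$, and otherwise a uniformly random part of $S$. □

## 5 Lower Bounds

### 5.1 The Limits of Marginals of Order $t$

The construction places a classical pair of moment-matching measures on many disjoint groups of columns.

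**Theorem 3** *Fix $L,t\ge1$ with $G:=\lfloor(L-1)/\lceil t/2\rceil\rfloor\ge1$, and fix $\gamma>0$. Let $N$ consist of disjoint groups $N_1,\dots,N_G$ of $k$ columns each. For all large $k$ there are mixtures $\mu_1,\dots,\mu_G$, with at most $L$ states and equal marginals of order $t$, such that*

$$Q_{\mu_g}(U)=\exp\big(-\gamma|U\cap N_g|/k\big)+o(1)\tag{11}$$

*uniformly in $U$ as $k\to\infty$. Consequently:*

*(a) $\rho(L,t)\ge G$.*

*(b) Fix $\kappa>0$ and $h\ge0$. For every random selection $U$ of at most $\kappa k$ columns, some $g$ satisfies*

$$\mathbb E\,Q_{\mu_g}(U)\ge e^{-\kappa\gamma/G}-o(1),\qquad\text{although}\qquad Q^h_{\mu_g}(N_g)=e^{-\gamma}+o(1).$$

*If $t=1$ and $L\ge2$, these statements hold for every $G$, so $\rho(L,1)=\infty$.*

**Proof:** Put $z=\gamma/k$ and $s_i=i/t$ for $1\le i\le t$, and assume $z<s_1$. Let $\lambda_i$ be the Lagrange basis polynomials for the nodes $s_i$. The number $\lambda_i(z)$ has sign $(-1)^{i-1}$, and $\omega_i:=z|\lambda_i(z)|/s_i$ is $O(z)$. Interpolating $x^{d-1}$ at $x=z$ and multiplying by $z$ gives

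$$z^d+\sum_{i\text{ even}}\omega_is_i^d=\sum_{i\text{ odd}}\omega_is_i^d\qquad(1\le d\le t).\tag{12}$$

Let $\mathbf 1_g$ be the incidence vector of $N_g$. Before normalization, $\mu_g$ has

- mass $1$ at $z\mathbf 1_g$;
- mass $\omega_i$ at $s_i\mathbf 1_g$ for each even $i$;
- mass $\omega_i$ at $s_i\mathbf 1_{g'}$ for each odd $i$ and each $g'\ne g$.

There are at most $G\lceil t/2\rceil+1\le L$ states. The total mass is $1+O(z)$ and does not depend on $g$. A marginal involving two groups is zero, and by (12) a marginal of order at most $t$ within one group does not depend on $g$. Finally, $Q_{\mu_g}(U)=(1-z)^{|U\cap N_g|}+O(z)$, which gives (11).

For (b), choose $g$ with $\mathbb E|U\cap N_g|\le\kappa k/G$ and apply Jensen's inequality. For (a), let $\mathcal S$ consist of the sets of at most $k$ columns. Part (b) with $\kappa=1$ gives $\rho(L,t)\ge(1-e^{-\gamma})/(1-e^{-\gamma/G})$, which tends to $G$ as $\gamma\to0$.

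For $t=1$ and arbitrary $G$, use instead mass $1$ at $z\mathbf 1_g$ and mass $z$ at $\sum_{g'\ne g}\mathbf 1_{g'}$. After normalization every column has marginal $z/(1+z)$, and (11) still holds. □

Three consequences are worth recording.

- For $t=2$ we have $G=L-1$. Thus no rule attains the guarantee of Theorem 2 for all $\delta$ with a budget multiplier below $L-1$, even with an additive number of columns independent of $B$ and $n$.
- The number of selections in Theorem 1(b) has the right order. With $\gamma=\ln2$, $\delta=1/5$ and large $k$, success under $\mu_g$ requires more than $k/2$ columns of $N_g$. Succeeding with probability $1/2$ for every $g$ therefore takes at least $G/4$ feasible sets.
- If $t\le L-2$, then $G\ge2$. For large $\gamma$ and $k$, the selection $N_1$ has coverage probability near one under $\mu_1$ and near zero under $\mu_2$. Coverage therefore cannot be estimated from the data to within any bounded factor.

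### 5.2 Two Examples

The first example shows that the loss of columns cannot be omitted from Theorem 2 in general.

**Example 1.** Take three states with weights $(6/13,6/13,1/13)$. One special column has detection probabilities $(5/6,0,1)$, and all others have $(2/3,1/3,0)$. Every first-order marginal is $6/13$ and every pairwise marginal is $10/39$, so the data do not reveal the special column. A selection of $k$ columns containing it fails with probability at most $(2/3)^{k-1}$. A selection omitting it fails with probability at least $1/13$. For fixed $k$ and $n\to\infty$, a rule that selects a bounded number of columns omits it with probability tending to one, for some choice of its position.

The second example concerns the models compared in [3]. The correlation-free model treats the columns as independent. The correlation-certain model maximizes the bound of [14], namely

$$\sum_{j\in S}\Phi_j\Big(\sum_{i\in S\setminus\{j\}}p_{\{i,j\}}\Big),\qquad\Phi_j(u)=\max_{1\le\ell<n}\Big\{\frac{2p_{\{j\}}}{\ell+1}-\frac{u}{\ell(\ell+1)}\Big\}.\tag{13}$$

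**Example 2.** Take three states with weights $(1/k,1/k,1-2/k)$ and $k^2$ columns of each of two types. Type 1 has detection probabilities $(2/3,1/3,0)$, and type 2 has $(1/2,0,1/(10(k-2)))$. As $k\to\infty$, a selection of $k$ columns of type 2 has coverage tending to $1-e^{-1/10}$. Any selection with $o(k)$ columns of type 2 has coverage tending to zero.

Allow both models $\kappa k$ columns, for a fixed $\kappa\ge1$. In units of $1/k$, the first-order marginals are $1$ and $3/5$. The correlation-free model therefore selects only type 1.

In the same units, the pairwise marginals are $5/9$ within type 1, $1/3$ across types, and $1/4+o(1)$ within type 2. For the arguments occurring in (13), we have $\Phi_j(u)\sim p_{\{j\}}^2/u$ as $u/p_{\{j\}}\to\infty$. Consider selections of growing size in which the fraction of type 2 tends to $x$. Then $k$ times (13) tends to

$$\frac{1-x}{\frac59(1-x)+\frac13x}+\frac{\frac9{25}x}{\frac13(1-x)+\frac14x}.$$

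Replacing $\frac14$ by $\frac15$ makes this expression identically $9/5$. Hence its unique maximizer is $x=0$, and optimal solutions of (13) contain $o(k)$ columns of type 2. Both models thus have vanishing coverage with $L=3$, under any fixed enlargement of the budget.

## Appendix A

**Proof of Claim 1:** Replace each point $\theta\in\Gamma$ by $(1,\theta)$. This does not decrease the rank, and no two of the new vectors are proportional. Successively remove maximal linearly independent subsets $I_1,\dots,I_s$, and call the remainder $\Gamma'$.

The rank of $\Gamma'$ is at most $|\Gamma'|$ and at most each $|I_i|$. Hence

$$\operatorname{rank}\Gamma'\le\frac{|\Gamma|}{s+1}<\operatorname{rank}\Gamma.$$

It follows that $s\ge1$ and that some $a\in I_1$ lies outside the span of $\Gamma'$. This point also lies outside the span of $I_1\setminus\{a\}$.

Let $2\le i\le s$. If $a$ lies in the span of $I_i$, choose $v\in I_i$ with a nonzero coefficient in the expansion of $a$. Then neither $I_i\setminus\{v\}$ nor $\{v\}$ spans $a$.

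Thus $\Gamma\setminus\{a\}$ is a union of at most $2s$ sets, none of which spans $a$. For each set, choose a linear form that vanishes on it and equals one at $a$. These forms are affine functions of $\theta$, and their product is the required polynomial. □

## Appendix B

We prove Proposition 4. The proof applies the maximal-volume method [11] to submatrices that avoid the diagonal. Reading linear relations from such submatrices is also an idea of [7].

**The computation.** Put $\tau=n^2\xi$ and $\hat P=(\hat p_{ij})$. For disjoint sets $I,J\subseteq N$ of equal size $r$, define

$$\Psi(I,J)=|\det\hat P_{IJ}|/\tau^r,\qquad\Psi(\emptyset,\emptyset)=1.$$

Starting from the empty sets, make any of the following moves as long as it more than doubles $\Psi$:

- replace an element of $I$ or $J$ by an unused index;
- add two distinct unused indices, one to each set;
- delete one index from each set.

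Since $\Psi\le r!/\tau^r\le\xi^{-n}$, there are at most $n\log_2(1/\xi)$ moves. At termination, let $M=\hat P_{IJ}$, which is invertible, and let $R=N\setminus(I\cup J)$. For $j\in R$, define the row vector $\alpha_j=\hat P_{jJ}M^{-1}$ and the column vector $\beta_j=M^{-1}\hat P_{Ij}$. By Cramer's rule and the Schur complement formula, the absence of a further move gives

$$\|\alpha_j\|_\infty,\ \|\beta_j\|_\infty\le2,\qquad|\hat p_{ij}-\alpha_iM\beta_j|\le2\tau\quad(i\ne j\in R),\tag{14}$$

and every entry of $M^{-1}$ is at most $2/\tau$ in absolute value.

**The rank.** Regard the coordinates $\theta_j$ as elements of the space of functions on $\operatorname{supp}\mu$, with inner product $\langle f,g\rangle=\int fg\,d\mu$. This space has dimension at most $L$. Let $P$ be the Gram matrix of the coordinates, so that $P_{ij}=p_{\{i,j\}}$ for $i\ne j$.

If $r\ge1$, the least singular value of $M$ is at least $\tau/(2r)$. Since $2r\le n$, we also have $\|M-P_{IJ}\|_2\le r\xi\le\tau/(4r)$. Hence $P_{IJ}$ is invertible, with

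$$\|P_{IJ}^{-1}\|_2\le4r/\tau.\tag{15}$$

In particular, $r\le L$. If $R$ is empty there is nothing more to prove, so assume $2r+1\le n$.

**The exceptional columns.** Write $\theta_I$ and $\theta_J$ for the column vectors of coordinate functions indexed by $I$ and $J$. For $i,j\in R$, put $u_i=\theta_i-\alpha_i\theta_I$ and $v_j=\theta_j-\beta_j^\top\theta_J$. Then

$$\langle u_i,v_j\rangle=P_{ij}-\alpha_iP_{Ij}-P_{iJ}\beta_j+\alpha_iP_{IJ}\beta_j.$$

The last three terms involve only off-diagonal entries of $P$. Replacing these entries by their estimates shows, also for $i=j$, that

$$\big|\langle u_i,v_j\rangle-(P_{ij}-\alpha_iM\beta_j)\big|\le(4r+4r^2)\xi\le\tau-\xi.\tag{16}$$

Together with (14), this gives $|\langle u_i,v_j\rangle|\le3\tau$ for $i\ne j$. Define

$$E=\{i\in R:|\langle u_i,v_i\rangle|>3L\tau\}.$$

The matrix $(\langle u_i,v_j\rangle)$ has rank at most $L$. Any $L+1$ members of $E$ would index a strictly diagonally dominant submatrix, which is nonsingular. Thus $|E|\le L$. By (16),

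$$|P_{ij}-\alpha_iM\beta_j|\le4L\tau\qquad\forall\,i,j\in R\setminus E.\tag{17}$$

If $r=L$, then both $\theta_I$ and $\theta_J$ are bases of the function space. In that case

$$\langle u_i,v_i\rangle=\langle u_i,\theta_J^\top\rangle\,P_{IJ}^{-1}\,\langle\theta_I,v_i\rangle.$$

Every entry of the two outer vectors is at most $(2r+1)\xi\le n\xi$ in absolute value. By (15), $|\langle u_i,v_i\rangle|\le4r^2\xi\le\tau$, so $E$ is empty.

**The functionals.** Let $A$ index a $1$-spanner of $(\alpha_j)_{j\in R\setminus E}$. For each state $\theta$, choose a linear functional $y_\theta$ with $y_\theta(\alpha_i)=\theta_i$ for all $i\in A$. For $j\in R\setminus E$, we can then write

$$\theta_j-y_\theta(\alpha_j)=\sum_{i\in R\setminus E}\lambda_i\theta_i,$$

where $\lambda$ does not depend on $\theta$, $\|\lambda\|_1\le L+1$, and $\sum_i\lambda_i\alpha_i=0$. By (17),

$$\int\big(\theta_j-y_\theta(\alpha_j)\big)^2d\mu=\lambda^\top P\lambda\le4L(L+1)^2\tau\le16L^3n^2\xi.$$

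The Cauchy–Schwarz inequality and summation over $j$ give $\int\Delta\,d\mu\le4n^2L^{3/2}\sqrt\xi$. □

**The remark after Theorem 2.** Fix $L$ positive weights. For disjoint $I,J$ with $|I|=|J|\le L$, the minor $\det P_{IJ}$ is a polynomial in the $p_{j\ell}$. It is not identically zero, as one sees by giving the $\ell$th columns of $I$ and of $J$ the $\ell$th unit vector of detection probabilities. For almost every mixture, all these minors are therefore nonzero.

If $r<L$ and $n\ge2L$, then $R$ contains distinct indices $i$ and $j$. The quantity $|\hat p_{ij}-\alpha_iM\beta_j|$ is the absolute ratio of two such minors of $\hat P$, so it stays bounded away from zero as $\xi\to0$. This contradicts (14) for sufficiently small $\xi$.
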